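# THE EXACT CONDITION ON AVERAGING WEIGHTS FOR SECOND-ORDER CONVERGENCE OF A PRIMAL-DUAL NONMONOTONE TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual trust region method of Gu and Zhao backtracks along rejected steps and compares function values with a running average, whose weight $\eta_j$ may vary. For a fixed barrier parameter, we determine the weights for which every bounded run on a twice continuously differentiable problem has a second-order limit point. The series $\sum_{j\in S}(1-\eta_j)$ must diverge for every set $S$ that contains a fraction $\theta$ of each interval of iterations, up to a bounded deficit. Here $\theta$ depends only on the two radius factors. If this condition fails, then for every finite $k\ge2$ there is a $C^k$ problem on which a run with exact Hessians and exact steps has only strict saddles as limit points. Smoother problems obey a different law. For a family of periodic schedules whose small weights $1-\eta_j$ decay like $j^{-q}$, the critical exponent is $q=1$ for $C^k$ problems of unrestricted dimension, and $q=2$ for polynomial and analytic problems.

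AMS Mathematics Subject Classification: 90C30, 65K05.

*Key words and phrases:* nonmonotone technique, trust region method, primal-dual method, second-order convergence, Sard's theorem.

## 1. Introduction

Nonmonotone techniques are widely used in algorithms for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in E,\qquad c_i(x)\ge0,\ i\in I, \tag{1}$$

where $f$ and the $m$ functions $c_i$ are twice continuously differentiable. For $\mu>0$, Forsgren and Gill [5] introduced the primal-dual merit function

$$Q(x,\lambda)=f-\mu\sum_{i\in I}\ln c_i+\frac1{2\mu}\sum_{i\in E}c_i^2+\mu\sum_{i\in I}\Big(\frac{c_i\lambda_i}{\mu}-1-\ln\frac{c_i\lambda_i}{\mu}\Big)+\frac1{2\mu}\sum_{i\in E}(c_i+\mu\lambda_i)^2. \tag{2}$$

Gertz and Gill [6] minimized it by a monotone trust region method with a line search. With asset liability management in view, Gu and Zhao [8] proposed a nonmonotone version. It backtracks along rejected steps, following Nocedal and Yuan [12], and measures decrease from the reference value of Gu and Mo [7]:

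$$D_1=Q(\nu_1),\qquad D_{j+1}=\eta_jD_j+(1-\eta_j)Q(\nu_{j+1}),\qquad \nu_j=(x_j,\lambda_j). \tag{3}$$

Theorem 2 of [8] asserts that, for bounded iterates, the upper limit of the least eigenvalue of $\nabla^2Q(\nu_j)$ is nonnegative. That paper introduces (3) with either a fixed or a variable weight, but analyzes a fixed one. Its analysis also uses uniformly positive definite model Hessians. We ask how far the weights can vary before second-order convergence is lost.

Second-order results are known for trust region methods that discard rejected steps. See Conn, Gould and Toint [2, Sections 6.6 and 10.1], Deng, Xiao and Zhou [4] for the maximum-type reference value, and Rieussec and Bastin [13] for general radius rules. For averaged reference values, Zhang and Hager [17] proved first-order convergence of line search methods in which $1-\eta_j$ is at least of order $1/j$. Reference values that stay frozen between occasional resets were used by Dai and Zhang [3]. On the negative side, Yuan [16] showed that a trust region method accepting any decrease can have nonstationary limit points, and Mascarenhas [10] built divergent line search runs by interpolation. We know of no earlier necessary and sufficient condition on the weights for second-order convergence.

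The natural guess is $\sum_j(1-\eta_j)=\infty$. This does give a stationary limit point, but it does not give a second-order one. Let $\gamma_1<1<\gamma_2$ be the contraction and expansion factors of the radius, and put

$$\theta=\frac{\ln(1/\gamma_1)}{\ln(\gamma_2/\gamma_1)}.$$

Call a set $S$ of positive integers **$\theta$-dense** if there is a constant $C$ such that

$$|S\cap[i,i+N)|\ge\theta N-C\qquad\text{for all integers } i,N\ge1 .$$

We prove that, with $\mu$ fixed, every bounded run on every $C^2$ problem has a second-order limit point if and only if

$$\sum_{j\in S}(1-\eta_j)=\infty\quad\text{for every $\theta$-dense set } S. \tag{W}$$

Thus the answer depends on the order of the weights and on the radius factors. It is unchanged if $C^2$ is replaced by $C^k$ for any finite $k$.

Our proof of necessity uses the failure of Sard's theorem for finitely differentiable functions, discovered by Whitney [14]. Some such device is needed. Using Yomdin's quantitative Sard theorem [15], we show that (W) is not necessary for $C^\infty$ problems, and that the dimension of the examples must in general grow linearly with $k$.

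Failure nevertheless occurs on polynomials. For instance, suppose that the radius is halved or doubled and that the reference value is updated only at even iterations. Then there is a polynomial in three variables for which an open set of starting points produces only strict saddles as limit points.

Section 2 states the algorithm. Section 3 proves that (W) is sufficient, and Section 4 that it is necessary. Section 5 treats smooth and polynomial problems, and Section 6 concludes.

## 2. Nonmonotone trust region algorithm

The Euclidean norm is written $\|\cdot\|$, and $\zeta_{\min}$ denotes the least eigenvalue. We fix $\mu>0$ and set $Q=+\infty$ outside

$$\Omega=\{(x,\lambda):c_i(x)>0,\ \lambda_i>0\text{ for } i\in I\}.$$

A point with $\nabla Q=0$ is a *second-order point* if $\nabla^2Q\succeq0$, and a *strict saddle* otherwise.

Let $H$ be the Hessian of the Lagrangian and $J$ the Jacobian of $c$. Let $W$ be diagonal, with entries $\mu$ for $i\in E$ and $c_i/\lambda_i$ for $i\in I$. Put

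$$g=\nabla Q,\qquad B=\begin{pmatrix}H+2J^TW^{-1}J&J^T\\ J&W\end{pmatrix}.$$

The matrix $B$ is continuous on $\Omega$. Where $g=0$, we have $c_i\lambda_i=\mu$ for $i\in I$ and $c_i=-\mu\lambda_i$ for $i\in E$, and differentiating (2) gives $B=\nabla^2Q$.

A subscript $j$ means evaluation at $\nu_j$. Let $T_j=\operatorname{diag}(M_j,W_j)$, where the $M_j$ are symmetric positive definite and both $\{M_j\}$ and $\{M_j^{-1}\}$ are bounded. The subproblem is

$$\min\ \phi_j(s)=g_j^Ts+\tfrac12s^TB_js\quad\text{s.t.}\quad \|s\|_{T_j}=(s^TT_js)^{1/2}\le\Delta_j, \tag{4}$$

with optimal value $\phi_j^*$. Write $\hat g_j=T_j^{-1/2}g_j$ and $\hat B_j=T_j^{-1/2}B_jT_j^{-1/2}$. As in [8], a trial step is a feasible point of (4) with

$$\phi_j(s_j)\le\tau\phi_j^*,\qquad g_j^Ts_j\le-\tau\|\hat g_j\|\min\{\Delta_j,\|\hat g_j\|/\|\hat B_j\|\}, \tag{5}$$

for some $\tau\in(0,1)$ independent of $j$.

**Algorithm 1**

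*Step 1:* Take $\nu_1\in\Omega$, $\Delta_1>0$, $0<\gamma_1<1<\gamma_2$, $\varpi,\xi\in(0,1)$, $\delta\in(0,\frac12)$ and weights $\eta_j\in[0,1]$. Set $j=1$.

*Step 2:* Stop if $g_j=0$. Otherwise find a trial step $s_j$ and compute
$$\rho_j=\frac{D_j-Q(\nu_j+s_j)}{-\phi_j(s_j)}.$$

*Step 3:* If $\rho_j\ge\varpi$, the iteration is *successful*. Set $\alpha_j=1$. Choose $\Delta_{j+1}\in[\Delta_j,\gamma_2\Delta_j]$ if $\|s_j\|_{T_j}=\Delta_j$, and $\Delta_{j+1}=\Delta_j$ otherwise.

*Step 4:* If $\rho_j<\varpi$, let $\alpha_j$ be the largest $\alpha\in\{1,\xi,\xi^2,\dots\}$ with
$$Q(\nu_j+\alpha s_j)\le D_j+\delta\alpha g_j^Ts_j, \tag{6}$$
and choose $\Delta_{j+1}$ with $\min\{\|\alpha_js_j\|,\gamma_1\Delta_j\}\le\Delta_{j+1}\le\gamma_1\Delta_j$.

*Step 5:* Set $\nu_{j+1}=\nu_j+\alpha_js_j$, compute $D_{j+1}$ by (3), increase $j$ by one and return to Step 2.

This is the algorithm of [8] with variable weights and zero stopping tolerance. The minimum in Step 4 matters only when the interval prescribed in [8] is empty, which never happens in our examples. A *bounded run* is an infinite run in which $\{x_j\}$ is bounded. The constants $\Delta_1,\gamma_1,\gamma_2,\varpi,\xi,\delta$ are arbitrary and fixed throughout.

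Our examples have $m=0$ and identity scaling, so $Q=f$ and $B=\nabla^2f$. They solve (4) exactly. By [11], a feasible $s$ is an exact solution if and only if some $\sigma\ge0$ satisfies

$$(B+\sigma\,\mathrm{Id})s=-g,\qquad B+\sigma\,\mathrm{Id}\succeq0,\qquad \sigma(\Delta-\|s\|)=0. \tag{7}$$

The solution is unique if $B+\sigma\,\mathrm{Id}\succ0$. From (7) we get $\sigma\le\|B\|+\|g\|/\Delta$ and $-g^Ts\ge\|g\|^2/\|B+\sigma\,\mathrm{Id}\|$. Hence exact solutions satisfy (5) with $\tau=1/3$.

**Remark 2.1.** Each example also gives a problem with an active constraint. Add a variable $w$, the objective term $w$ and the constraint $w\ge0$, and start at $(w,\lambda)=(\mu,1)$. The new block of $g$ is zero and the new block of $B$ is positive definite. Exact steps therefore leave $(w,\lambda)$ fixed, and the rest of the run is unchanged.

## 3. Global convergence

We use the notation

$$a_j=1-\eta_j,\qquad h_j=D_j-Q_{j+1},\qquad S=\{j:\rho_j\ge\varpi\},\qquad F=\{j:\rho_j<\varpi\}.$$

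Then (3) reads $D_j-D_{j+1}=a_jh_j$. The first lemma collects standard facts; compare [6, 8].

**Lemma 1.** *Algorithm 1 is well defined, and $Q_{j+1}\le D_{j+1}\le D_j$. In a bounded run, the iterates lie in a compact set $K\subset\Omega$, the sequences $T_j,T_j^{-1},B_j,\Delta_j,s_j$ are bounded, and $\sum_ja_jh_j<\infty$.*

*Proof.* Suppose $Q_j\le D_j$. Since $g_j^Ts_j<0$, condition (6) holds for small $\alpha$. Either acceptance test gives $h_j>0$, and the inequalities follow by induction.

In a bounded run, every term of (2) is bounded below, and their sum is at most $D_1$. So every term is bounded above. For $i\in I$, this keeps $c_i$ and $c_i\lambda_i$ in compact subsets of $(0,\infty)$. For $i\in E$, it bounds $\lambda_i$. This gives $K$ and the bounds on the matrices.

The radius grows only when $\Delta_j=\|\nu_{j+1}-\nu_j\|_{T_j}$, so $\Delta_j$ and $s_j$ are bounded. Finally, $\sum a_jh_j\le D_1-\min_KQ$. □

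The next lemma describes a run that avoids second-order points.

**Lemma 2.** *Suppose that no limit point of a bounded run is a second-order point. Then $S$ is $\theta$-dense, and there is $\kappa>0$ such that*

$$h_j\ge\kappa\ \text{ for } j\in S,\qquad h_j\ge\kappa\|g_j\|^2\ \text{ for all } j. \tag{8}$$

*Proof.* Along any subsequence with $\nu_j\to\nu^*$, one of two cases holds.

*Case 1:* $g(\nu^*)\ne0$. Comparing $s_j$ with multiples of $-g_j$ gives $-\phi_j(s_j)\ge\kappa'\min\{\Delta_j,1\}$ for some $\kappa'>0$ and all large $j$.

*Case 2:* $g(\nu^*)=0$. Then $B_j\to\nabla^2Q(\nu^*)$, which has a negative eigenvalue. Comparing $s_j$ with a suitably signed eigenvector gives $-\phi_j(s_j)\ge\kappa'\Delta_j^2$ for large $j$.

By compactness we obtain the following property.

$(*)$ On any set of indices where $\Delta_j$ is bounded away from zero, so are $-\phi_j(s_j)$ and $\|s_j\|$.

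We first show that $\Delta_j$ is bounded away from zero on $F$. Otherwise take a subsequence of $F$ with $\Delta_j\to0$ and $\nu_j\to\nu^*$. The model error $Q(\nu_j+s_j)-Q_j-\phi_j(s_j)$ is $O(\Delta_j^2)$ in Case 1 and $o(\Delta_j^2)$ in Case 2. In both cases it is $o(|\phi_j(s_j)|)$. As $D_j\ge Q_j$, we get $\liminf\rho_j\ge1$, which contradicts $j\in F$.

Next, $\alpha_j$ is bounded away from zero. Otherwise take a subsequence of $F$ with $\alpha_j\to0$ and $\nu_j\to\nu^*$. Condition (6) fails at $\alpha_j/\xi$. By Taylor's theorem and $D_j\ge Q_j$, there are points $\tilde\nu_j\to\nu^*$ with

$$(1-\delta)g_j^Ts_j+\frac{\alpha_j}{2\xi}\,s_j^T\nabla^2Q(\tilde\nu_j)s_j>0. \tag{9}$$

In Case 1, the first term stays below a negative constant by (5), while the second tends to zero. In Case 2, the first term is negative and
$$s_j^T\nabla^2Q(\tilde\nu_j)s_j=2\phi_j(s_j)+o(1),$$
which is eventually negative by $(*)$. Both cases contradict (9).

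It follows that $\|\alpha_js_j\|$, and hence $\Delta_{j+1}$, is bounded away from zero for $j\in F$. Successful iterations do not reduce the radius, so $\inf_j\Delta_j>0$. The first part of (8) now follows from $(*)$. The second follows from (5), (6), the first part and the boundedness of $g_j$.

Finally, let $t=|S\cap[i,i+N)|$. The radius rules give

$$\frac{\inf_j\Delta_j}{\sup_j\Delta_j}\le\frac{\Delta_{i+N}}{\Delta_i}\le\gamma_2^{\,t}\gamma_1^{N-t}=(\gamma_2/\gamma_1)^{t-\theta N}. \tag{10}$$

So $S$ is $\theta$-dense. □

**Theorem 1.** *If (W) holds, then every bounded run on a twice continuously differentiable problem (1) has a limit point that is a second-order point of $Q$.*

*Proof.* Otherwise $S$ is $\theta$-dense and $\kappa\sum_{j\in S}a_j\le\sum_ja_jh_j<\infty$, contrary to (W). □

A $\theta$-dense set has bounded gaps. Hence (W) holds if $a_j\ge\varepsilon/j$ for some $\varepsilon>0$. This covers constant weights $\eta<1$ and the weights of [17], with no definiteness assumption on $B_j$. For monotone weight sequences, (W) reduces to $\sum a_j=\infty$.

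For general weights, $\sum a_j=\infty$ still gives a stationary limit point. Indeed, either some limit point is a second-order point, or (8) gives $\sum a_j\|g_j\|^2<\infty$.

**Remark 3.1.** Suppose that the curvature term $\frac12\delta\alpha^2\min\{0,s_j^TB_js_j\}$ is added to the right side of (6), in the manner of [6]. The quadratic form in (9) then becomes $2(1-\delta)\phi_j(s_j)+o(1)$ in Case 2, so the proof of Lemma 2 still applies. In addition, $h_j\ge-\delta\alpha_j^2\phi_j(s_j)$ is now bounded away from zero on $F$. With this test, $\sum a_j=\infty$ is enough for Theorem 1.

## 4. Necessity of the condition

We need a function whose almost critical points have freely prescribed values. The following lemma is a variant of the constructions that go back to Whitney [14].

**Lemma 3.** *Let $k\ge1$, let $U\subset\mathbb R^{2k+1}$ be an open cube, and let $\{w_j\}$ be a bounded sequence in $\mathbb R^2$. There are pairwise disjoint open cubes $U_j\subset U$ and a $C^k$ map $\Phi:\mathbb R^{2k+1}\to\mathbb R^2$ with $\Phi=w_j$ on $U_j$.*

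*Proof.* After an affine change, $w_j\in[0,1)^2$. Put $h=4^{k+1}+1$ and $b=2(2h)^k$, so that $h^{2k+1}\ge b^2+1$.

Divide $U$ into $h^{2k+1}$ equal cubes and shrink each by one half about its centre. Label $b^2$ of the resulting cubes by the digits $e\in\{0,\dots,b-1\}^2$, and label one more by $*$. Repeat this inside every cube labelled by a digit.

A word $\mathbf e$ of length $l$ then names a cube $U_{\mathbf e}$. Choose a smooth function $\chi_{\mathbf e}$ equal to one on $U_{\mathbf e}$ and supported in the open concentric cube of twice the size. By scaling, we may take
$$\|\chi_{\mathbf e}\|_{C^k}=O((2h)^{kl})=O(2^{-l}b^l).$$
Words of equal length give disjoint supports. Therefore

$$\Phi_0=\sum_{l\ge1}b^{-l}\sum_{\text{digits }e_1,\dots,e_l}e_l\,\chi_{e_1\cdots e_l}$$

converges in $C^k$. On $U_{e_1\cdots e_j*}$ it equals $\sum_{l\le j}b^{-l}e_l$.

Let $\mathbf e(j)$ consist of the first $j$ base-$b$ digits of $w_j$, and let $r_j=O(b^{-j})$ be the remainder. The functions $\chi_{\mathbf e(j)*}$ have pairwise disjoint supports, and $\|r_j\chi_{\mathbf e(j)*}\|_{C^k}=O(2^{-j})$. Take $U_j=U_{\mathbf e(j)*}$ and $\Phi=\Phi_0+\sum_jr_j\chi_{\mathbf e(j)*}$. □

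From now on, fix an integer $i_*\ge1$ with $\bar\alpha=\xi^{i_*}\le\gamma_1$.

**Theorem 2.** *Suppose that (W) fails, and let $k\ge2$ be an integer. There are a coercive function $f\in C^k(\mathbb R^{4k+5})$ and a bounded run on $f$, with identity scaling, in which each $s_j$ is the unique solution of (4) and*

$$\nabla f(x_j)\to0,\qquad \zeta_{\min}(\nabla^2f(x_j))=-1\quad\text{for all } j.$$

*In particular, every limit point is a strict saddle.*

*Proof.* Let $S$ be a $\theta$-dense set, with constant $C$, such that $\sum_{j\in S}a_j<\infty$. We make $S$ the set of successful iterations.

*Radii.* Define

$$(\alpha_j,\Delta_{j+1})=\begin{cases}(1,\ \min\{\gamma_2\Delta_j,\Delta_1\}),&j\in S,\\ (\bar\alpha,\ \gamma_1\Delta_j),&j\notin S.\end{cases}$$

Apply the identity in (10), starting from the last index at which the radius was $\Delta_1$. This gives $\Delta_1(\gamma_1/\gamma_2)^C\le\Delta_j\le\Delta_1$. So we can fix $r>0$ with $2r^2\le\alpha_j^2\Delta_j^2$ for all $j$.

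Put $P_1=0$ and $P_{j+1}=P_j\pm(\alpha_j^2\Delta_j^2-2r^2)^{1/2}$, with the minus sign exactly when $P_j\ge0$. Then $|P_j|\le\Delta_1$.

*Values.* Let $\Lambda=\Delta_1^2$ and define the bounded sequences

$$V_j=2^{-j}+\Lambda\sum_{i\in S,\ i\ge j}a_i,\qquad L_1=V_1,\qquad L_{j+1}=\begin{cases}V_j-\Lambda,&j\in S,\\ V_{j+1},&j\notin S.\end{cases}$$

Apply Lemma 3 to $w_j=(L_j,P_j)$, with $U$ inside the ball $\|u\|<r$. Write $\Phi=(L,P)$, pick $u_j\in U_j$, and put
$$y_j=\big(u_j,\ (r^2-\|u_j\|^2)^{1/2}\big)\in\mathbb R^{2k+2}.$$

*Points.* Write $x=(y,y',t)\in\mathbb R^{2k+2}\times\mathbb R^{2k+2}\times\mathbb R$. Let $u$ and $u'$ denote the first $2k+1$ coordinates of $y$ and $y'$. Put

$$x_j=(y_j,0,P_j)\ \text{ for odd } j,\qquad x_j=(0,y_j,P_j)\ \text{ for even } j,$$

and $s_j=(x_{j+1}-x_j)/\alpha_j$. Then $\|s_j\|=\Delta_j$.

*Function.* Let

$$f_0(x)=L(u+u')-\frac{(t-P(u+u'))^2}{2}-\frac{(\|y\|^2+\|y'\|^2-r^2)^2}{8r^2}-\frac{\|y\|^2\|y'\|^2}{2r^2}.$$

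Both $L(u+u')$ and $P(u+u')$ are constant near $x_j$. Hence

$$f_0(x_j)=L_j,\qquad\nabla f_0(x_j)=0,\qquad\nabla^2f_0(x_j)=-\Pi_j.$$

For odd $j$, the matrix $\Pi_j$ is the orthogonal projection onto $\mathbb Ry_j\times\mathbb R^{2k+2}\times\mathbb R$. For even $j$, the first two factors are exchanged. In both cases $\Pi_js_j=s_j$.

Choose smooth functions $\chi_j$ equal to one near $x_j$ and compactly supported in the disjoint open sets $\{x:u+u'\in U_j\}$. Put

$$f_1(x)=f_0(x)-\sum_j\epsilon_j\chi_j(x)\,s_j^T(x-x_j).$$

Here $\epsilon_j\in(0,\frac12]$ is so small that $\epsilon_j\Delta_j^2\le2^{-j-1}$ and the $j$-th term has $C^k$ norm at most $2^{-j}$.

Finally, let $\chi$ be a smooth compactly supported function that equals one near the set $\{\|y\|^2+\|y'\|^2=r^2,\ |t|\le\Delta_1\}$ and vanishes where $\|y\|^2+\|y'\|^2\ge r^2/\xi^2$. Define

$$f=\chi f_1+(1-\chi)(L_1+1+\|x\|^2).$$

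This function is coercive and of class $C^k$. It satisfies $f(x_j)=L_j$, $g_j=-\epsilon_js_j\ne0$ and $B_j=-\Pi_j$. So (7) holds with $\sigma=1+\epsilon_j$ and a positive definite matrix. Thus $s_j$ is the unique solution of (4), and
$$-\phi_j(s_j)=(\tfrac12+\epsilon_j)\Delta_j^2\le\Lambda.$$

*The run.* We show by induction that the algorithm reaches $x_j$ with radius $\Delta_j$ and $D_j\ge V_j$. This holds for $j=1$.

If $j\in S$, then $D_j-f(x_{j+1})\ge\Lambda$, so $\rho_j\ge1$. Moreover,
$$D_{j+1}\ge V_j-a_j\Lambda\ge V_{j+1}.$$

If $j\notin S$ and $0\le i<i_*$, one of the first two blocks of $x_j+\xi^is_j$ has norm $\xi^{i-i_*}r\ge r/\xi$. At that point $f>L_1\ge D_j$. Hence $\rho_j<0$, and (6) fails at each of these step lengths. It holds at $\bar\alpha$, because

$$f(x_{j+1})=V_j-2^{-j-1}\le D_j-\epsilon_j\Delta_j^2=D_j+g_j^Ts_j.$$

Also $D_{j+1}\ge f(x_{j+1})=V_{j+1}$.

The prescribed radii are permitted by Steps 3 and 4, so the induction is complete. Since $\|g_j\|=\epsilon_j\Delta_j\to0$, the theorem follows. □

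## 5. Smooth and polynomial problems

We use two published results. In both, $K$ is a compact subset of an open set $\Omega\subset\mathbb R^d$.

**Proposition 1** (Yomdin [15], scalar case). *Let $Q\in C^k(\Omega)$. There is a constant $C$ such that, for all $\gamma\ge0$ and $0<\rho\le1$, the set $\{Q(\nu):\nu\in K,\ \|\nabla Q(\nu)\|\le\gamma\}$ is covered by at most $C\rho^{-d/k}(1+\gamma/\rho)$ intervals of length $\rho$.*

**Proposition 2** (Łojasiewicz [9]; see [1] for its use in optimization). *Let $Q$ be real analytic on $\Omega$ and let $Q^*\in\mathbb R$. There are $C>0$ and $b\in[\frac12,1)$ such that $|Q(\nu)-Q^*|^b\le C\|\nabla Q(\nu)\|$ whenever $\nu\in K$ and $Q(\nu)$ is sufficiently close to $Q^*$.*

Suppose that two consecutive iterations have $a_j$ bounded away from zero. In a run that avoids second-order points, the iterate between them must be almost critical, with value close to $D_j$. A smooth function has too few such values to let $D_j$ converge slowly.

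**Theorem 3.** *Let $\varepsilon,q>0$ and let $P\ge2$ be an integer. Suppose that $a_j\ge\varepsilon j^{-q}$ for all $j$, and $a_j\ge\varepsilon$ for $j\equiv-1,0\pmod P$. Then every bounded run has a second-order limit point in each of the following cases:*

*(a) $f$ and $c$ are of class $C^k$, $k\ge2$, and $q\big(\frac12+\frac{n+m}{k}\big)<1$;*

*(b) $f$ and $c$ are of class $C^\infty$, and $q<2$;*

*(c) $f$ and $c$ are real analytic, and $q\le2$.*

*Proof.* Suppose not. Below, $C$ and $\kappa$ denote positive constants that may change from line to line. By Lemma 2, $S$ has bounded gaps. After replacing $P$ by a multiple, we may assume that $S$ meets every interval $((i-1)P,iP]$.

Put $Q^*=\lim D_j$ and
$$Z_i=D_{iP+1}-Q^*,\qquad d_i=Z_{i-1}-Z_i=\sum_{(i-1)P<j\le iP}a_jh_j.$$
Then $d_i\to0$, and both $h_{iP-1}$ and $h_{iP}$ are at most $d_i/\varepsilon$. Using (8) and $Q_{iP}=D_{iP-1}-h_{iP-1}$, we obtain

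$$d_i\ge\kappa i^{-q},\qquad\|g_{iP}\|^2\le Cd_i,\qquad|Q_{iP}-Q^*-Z_i|\le Cd_i. \tag{11}$$

(a) For $0<\rho\le1$, consider the indices with $\rho\le d_i<2\rho$. The corresponding numbers $Q^*+Z_i$ are at least $\rho$ apart. By (11), each is within $C\rho$ of a value taken by $Q$ at a point of $K$ where $\|g\|\le C\sqrt\rho$. Proposition 1 bounds the number of these indices by $C\rho^{-1/2-(n+m)/k}$.

Every $i\le N$ has $d_i\ge\kappa N^{-q}$, and only finitely many indices have $d_i\ge2$. Summing over dyadic values of $\rho$ gives
$$N\le CN^{q(1/2+(n+m)/k)},$$
which is false for large $N$.

(b) Apply (a) with $k$ large.

(c) Proposition 2 and (11) give $Z_i\le Cd_i^{1/(2b)}$ for large $i$. The first inequality of (11) gives $Z_i\ge\kappa/i$. Therefore, for large $N$,

$$Z_N\ge\sum_{N<i\le2N}d_i\ge\kappa NZ_{2N}^{2b}\ge\kappa N^{2-2b}Z_{2N}.$$

Since $b<1$, eventually $Z_{2N}\le Z_N/4$. This contradicts $Z_N\ge\kappa/N$. □

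We now show that the exponent $2$ cannot be increased, even for polynomials.

**Theorem 4.** *Let $R$ be a $P$-periodic set of positive integers that contains $P$ and has density $\beta\le1-\theta$. Let $q>2$ and put $\gamma=\gamma_1^{-\beta/(1-\beta)}\in(1,\gamma_2]$. Run Algorithm 1 with identity scaling and exact steps. Multiply the radius by $\gamma$ after a successful boundary step and by $\gamma_1$ after an unsuccessful step.*

*There are a coercive polynomial $f$ on $\mathbb R^3$, a nonempty open set $X$ and $\varepsilon_0>0$ with the following property. If $x_1\in X$ and $a_j\le\varepsilon_0j^{-q}$ for all $j\notin R$, then the run is bounded and its limit points are exactly $2P$ strict saddles. The weights on $R$ are arbitrary.*

*Proof.* *The polygon.* Since $0<\beta<1$, we have $P\ge2$. Put

$$(\alpha_j,\Delta_{j+1})=\begin{cases}(\bar\alpha,\ \gamma_1\Delta_j),&j\in R,\\ (1,\ \gamma\Delta_j),&j\notin R.\end{cases}$$

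By the choice of $\gamma$, these sequences are $P$-periodic. Let $\Lambda=\max_j\Delta_j^2$. Put $L_1=0$, and let $L_{j+1}=0$ for $j\in R$ and $L_{j+1}=-\Lambda$ otherwise. This sequence is also $P$-periodic, because $P\in R$.

Let $v_j=(\cos(\pi j/P),\sin(\pi j/P))$, and let $n_j$ be its rotation through a right angle. Put $p_1=0$ and $p_{j+1}=p_j+\alpha_j\Delta_jv_j$. Since $v_{j+P}=-v_j$, the $p_j$ run through the $2P$ vertices of a convex polygon. The points

$$p_j+\xi^i\Delta_jv_j\qquad(j\in R,\ 0\le i<i_*) \tag{12}$$

lie on prolongations of its edges, and so lie outside it.

Let $A_j=v_jv_j^T+(1-\alpha_j/2)n_jn_j^T$. Then $\|A_j\|=1$. Also $\|A_{j+1}A_j\|<1$, because $v_j$ and $v_{j+1}$ are not parallel. Hence the recurrence

$$\bar Y_{j+1}=A_j\bar Y_j-\frac{\alpha_j}{2\Delta_j}v_j \tag{13}$$

has a $2P$-periodic solution. Put $\kappa_j=1/(2\Delta_j)-v_j^T\bar Y_j$.

*The polynomial.* Near $p_j$ write $y=p_j+e$, with $e=e_1v_j+e_2n_j$. Hermite interpolation gives polynomials $G$ and $\Gamma$ on $\mathbb R^2$ such that, at every vertex,

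$$G=L_j+\tfrac12(e_2^2-e_1^2)+O(\|e\|^4),\qquad \Gamma=1-\tfrac12\kappa_je_1+O(\|e\|^3).$$

Add to $G$ a large multiple of a high power of $\prod_{j=1}^{2P}\|y-p_j\|^2$. This preserves the expansions, makes $G$ coercive, and makes $G\ge1$ at the points (12).

Choose an integer $r\ge2$ with $2+1/(r-1)\le q$, and define

$$f(y,z)=G(y)+\frac{z^{2r}}{2r}+z^{4r-2}\,\Gamma(y)^2.$$

This polynomial is coercive. Each $(p_j,0)$ is a critical point with Hessian eigenvalues $-1,1,0$.

*One step.* Write $\omega=z^{4r-2}$ and $\varrho=1/(4\max_j\Delta_j)$. Consider a point $(p_j+e,z)$ with

$$z>0,\qquad e=\omega Y,\qquad\|Y-\bar Y_j\|\le\varrho.$$

All estimates below are uniform in $j$ and $Y$ as $z\to0$. Use subscripts $1,2,3$ on $f$ for derivatives along $v_j$, $n_j$ and the $z$-axis. Differentiation gives

$$f_1=-e_1-\kappa_j\omega+o(\omega),\qquad f_2=e_2+o(\omega),\qquad f_3=\sqrt\omega\,(1+o(1)),$$

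$$f_{11}=-1+o(1),\qquad f_{22}=1+o(1),\qquad f_{33}=o(1),$$

$$f_{12}=o(\omega),\qquad f_{13}=o(\sqrt\omega),\qquad f_{23}=o(\sqrt\omega).$$

The choice of $\kappa_j$ and $\varrho$ gives

$$\tfrac14+o(1)\le-f_1\Delta_j/\omega\le\tfrac34+o(1). \tag{14}$$

Let $s=(t_1,t_2,t_3)$ be any exact step for the radius $\Delta_j$. In (7) we have $\sigma\ge-f_{11}=1+o(1)$, so $\|s\|=\Delta_j$. The last two rows of the linear system give $t_2,t_3=O(\sqrt\omega)$, and hence $|t_1|=\Delta_j+O(\omega)$. The first row then reads
$$(f_{11}+\sigma)t_1=-f_1+o(\omega).$$
By (14) and $f_{11}+\sigma\ge0$, we conclude that $t_1>0$ and $\sigma=1+o(1)$. The other two rows and $\|s\|=\Delta_j$ now give

$$t_1=\Delta_j-\frac{\omega}{2\Delta_j}+o(\omega),\qquad t_2=-\frac{e_2}2+o(\omega),\qquad t_3=-\sqrt\omega\,(1+o(1)). \tag{15}$$

In particular,

$$-\nabla f^Ts\le(\tfrac74+o(1))\,\omega. \tag{16}$$

*The candidate sequence.* Let

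$$X=\{(p_1+z^{4r-2}Y,\ z):\ z_0/2<z<z_0,\ \|Y-\bar Y_1\|<\varrho/2\},$$

where $z_0>0$ is small. Start at $x_1\in X$ and define $x_{j+1}=x_j+\alpha_js_j$, with $s_j$ an exact step for the radius $\Delta_j$. Write $x_j=(p_j+\omega_jY_j,z_j)$, where $\omega_j=z_j^{4r-2}$. By (13) and (15),

$$z_{j+1}=z_j-\alpha_jz_j^{2r-1}(1+o(1)),\qquad Y_{j+1}-\bar Y_{j+1}=A_j(Y_j-\bar Y_j)+o(1).$$

Recall that $\|A_j\|=1$ and $\max_j\|A_{j+1}A_j\|<1$. For small $z_0$, induction therefore gives $\|Y_j-\bar Y_j\|\le\varrho/2$ for odd $j$, and $\|Y_j-\bar Y_j\|\le\varrho$ for even $j$. So the one-step estimates hold for all $j$, and $z_j\downarrow0$. The gradients are nonzero, and the limit points are the points $(p_j,0)$.

The increments of $z_j^{-(2r-2)}$ are bounded, and $z_1>z_0/2$. Hence there is $\kappa>0$, independent of $x_1\in X$, with

$$\omega_j\ge\kappa j^{-(2r-1)/(r-1)}\ge\kappa j^{-q}. \tag{17}$$

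Put $V_j=f(x_j)-L_j=z_j^{2r}/(2r)+\omega_j+O(\omega_j^2)$. Then

$$V_j-V_{j+1}=\alpha_j\omega_j(1+o(1)). \tag{18}$$

*The run.* Take $\varepsilon_0=\min\{\frac12,\kappa/(4\Lambda)\}$. We show by induction that the algorithm produces this sequence and that $D_j\ge V_j$. Initially $D_1=V_1$, which is less than $\frac12$ for small $z_0$.

Let $j\in R$. For $i<i_*$, the point $x_j+\xi^is_j$ has small $z$-coordinate, and its $y$-part is close to a point (12). So $f>\frac12>D_j$ there. The iteration is unsuccessful and these step lengths are rejected. Since $\delta<\frac12$, relations (16) and (18) give

$$f(x_{j+1})=V_{j+1}\le V_j+\delta\bar\alpha g_j^Ts_j\le D_j+\delta\bar\alpha g_j^Ts_j.$$

Thus $\bar\alpha$ is accepted, and $D_{j+1}\ge f(x_{j+1})=V_{j+1}$.

Let $j\notin R$. Then $D_j-f(x_{j+1})\ge\Lambda$, while $-\phi_j(s_j)=\Delta_j^2/2+o(1)\le\Lambda$. The iteration is successful. By (17) and (18),

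$$D_{j+1}-V_{j+1}\ge\eta_j(V_j-V_{j+1})-a_j\Lambda\ge\omega_j/4-a_j\Lambda\ge0.$$

This completes the induction. □

The four theorems together give the following thresholds. We say that convergence is *guaranteed* on a class of problems if every bounded run on every problem of the class has a second-order limit point.

**Corollary 1.** *Let $P\ge2$, and let $R$ be a $P$-periodic set of density $\beta$ that contains $P-1$ and $P$. Fix $\eta\in[0,1)$ and $q>0$. For $\varepsilon\in(0,1)$, put $\eta_j=\eta$ on $R$ and $\eta_j=1-\varepsilon j^{-q}$ off $R$.*

*(a) If $\beta>1-\theta$, convergence is guaranteed on $C^2$ problems.*

*(b) If $\beta\le1-\theta$ and $2\le k<\infty$, it is guaranteed on $C^k$ problems of all dimensions if and only if $q\le1$.*

*(c) If $\beta\le1-\theta$, it is guaranteed on real analytic problems for every $\varepsilon$ if and only if $q\le2$. The same holds for polynomial problems.*

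*Proof.* If $\beta>1-\theta$, every $\theta$-dense set meets $R$ infinitely often, so (W) holds. If $\beta\le1-\theta$, the complement of $R$ is $\theta$-dense, so (W) holds exactly when $q\le1$. Theorems 1 and 2 now give (a) and (b). Theorems 3 and 4 give (c). □

In case (b) with $1<q<2$, Theorem 3(a) shows that any $C^k$ counterexample has $n+m\ge k(1/q-1/2)$. The dimension $4k+5$ in Theorem 2 is therefore of the right order in $k$.

## 6. Concluding remarks

For twice continuously differentiable problems and a fixed barrier parameter, the second-order result of Gu and Zhao extends to exactly the weights satisfying (W). The restriction comes from the first-order test (6), which lets an iterate leave a strict saddle with almost no decrease. A curvature term in that test reduces the requirement to $\sum(1-\eta_j)=\infty$.

Our examples are worst cases built for given algorithmic constants, and they do not indicate how often failure occurs in practice. We have not settled the endpoint $q=2$ for $C^\infty$ problems, nor characterized arbitrary weight sequences for analytic problems.
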